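\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Buffer Size for Forward-If-Empty on Trees:\\ A Short Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a tree whose links all have capacity $c$, into which an adversary injects packets bound for the root. In any $k$ consecutive rounds, it may inject at most $ck+\sigma$ packets that need any one link. Miller and Patt-Shamir proved that under their centralized Forward-If-Empty algorithm, no buffer ever holds more than $\sigma+2c$ packets. Their proof follows regions of loaded nodes, called plateaus, as they drain and merge.

We give a short, self-contained proof of the same bound, for the same algorithm and every capacity $c$. Call a packet high if at least $c$ packets lie beneath it in its buffer. A forwarded packet is never high again, and a branch of the tree that ends a round with a high packet has forwarded at least $c$ high packets in that round. The theorem follows by one subtraction, with no plateaus and no invariant to maintain.
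\end{abstract}

\section{Introduction}

We study how much buffer space is needed to gather packets at the root of a tree when an adversary decides where and when they appear. Every link can carry $c$ packets per round. The adversary is limited in the style of Cruz~\cite{Cruz} and of adversarial queuing theory~\cite{aqt}: over any $k$ consecutive rounds, it injects at most $\rho k+\sigma$ packets that must cross a given link, where $\rho\le c$.

Miller and Patt-Shamir~\cite{MP} showed that the answer does not depend on the size of the tree. Their main theorem~\cite[Theorem~13]{MP} states that, even at the full rate $\rho=c$, a centralized algorithm called Forward-If-Empty (FIE) needs only $\sigma+2c$ slots per buffer. The algorithm is simple, but its analysis is fairly involved. It defines plateaus, their loads, their exit and landing nodes, and their pre-images under merging. Three lemmas establish that each plateau makes enough progress in a round, even if it was formed by a merge. An induction with three cases then gives the bound.

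In this paper we prove the theorem without these objects. The point is that there is no need for \emph{each} congested region to make progress. All packets in the subtree of one child of the root share their last link, so the adversary has a single budget for that whole subtree. It is therefore enough that progress is made \emph{somewhere} in it, and the first path that FIE selects there already provides this. Where that path lies, and which other paths it blocks, never matters.

The resulting proof (Section~\ref{sec:analysis}) consists of two one-paragraph lemmas and a count. For any rate $\rho\le c$ it gives the bound $c+\rho+\sigma$, whose case $\rho=c$ is the theorem of~\cite{MP}.

Several ingredients come from~\cite{MP}: viewing buffers as stacks, counting the packets above the lowest $c$ slots, and looking back to the last time there were none. The last of these is also the usual busy-period argument for a single queue (see~\cite{Cruz}). Our Lemma~\ref{lem:land} is their Lemma~6, which they justify informally and we prove. Our contribution is to replace the whole plateau analysis (their Lemmas~8, 11 and~12, with the supporting definitions and observations) by Lemma~\ref{lem:drain}, and the induction by a direct count.

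\subsection{More related work}

The simplest earlier proof that we know of for a bound of this kind is by Miller, Patt-Shamir and Rosenbaum~\cite[Proposition~3.1 and Appendix~B.2]{MPR}. It gives the bound $\sigma+2$ for unit capacities and a different algorithm, Peak-to-Sink, and it too avoids plateaus. It associates two quantities with every node: the number of ``bad'' packets at or behind the node (these are our high packets for $c=1$), and an ``excess'' that measures how much of the burst allowance has been spent there. Separate lemmas control the change in each quantity, and an inequality between them is maintained at every node from round to round. Our proof needs neither the excess nor an invariant at each node. It also applies to FIE itself and to every $c$. General capacities do not reduce to $c=1$ by simply bundling packets, since bundling can create large bursts~\cite[Section~3.1]{R}.

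Greedy forwarding at full rate can require buffers of size $\Omega(n)$ on an $n$-node line~\cite{RS}. For local algorithms with unit capacities and constant $\sigma$, the worst-case requirement is $\Theta(\log n)$~\cite{DLNO,PR17}, and there is a tradeoff between locality and space~\cite{PR19}. (For these three papers we rely on the accounts in~\cite{MPR,R}.) The device of tracing a packet above a given height back to its injection appears, together with plateaus, in Rosenbaum's analysis of a local algorithm~\cite[Lemma~4.4 and Corollary~4.5]{R}.

\paragraph{Organization of the paper.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:fie} recalls the algorithm and proves the bound. It closes with a separate discussion of optimality, on which the proof does not depend.

\section{Model}\label{sec:model}

We use the model of~\cite{MP} for information gathering on trees.

\paragraph{The system.}
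The network is a finite rooted tree whose links are directed towards the root, called the \emph{sink}. All links have the same integer capacity $c\ge1$. Every packet is bound for the sink and disappears on reaching it. Each other node has an unbounded, initially empty buffer, and its \emph{load} is the number of packets in that buffer. A \emph{branch} consists of a child of the sink and all its descendants.

\paragraph{Input.}
An adversary injects packets at non-sink nodes in rounds $1,2,\ldots$

\begin{definition}
Let $\rho,\sigma\ge0$. An injection pattern is \emph{$(\rho,\sigma)$-bounded} if, for every link and every $k$ consecutive rounds, at most $\rho k+\sigma$ of the packets injected in those rounds have that link on their route.
\end{definition}

All packets injected into a branch use the link from that branch to the sink. Hence at most $\rho k+\sigma$ packets are injected into a branch in $k$ consecutive rounds.

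\paragraph{Executions.}
A round begins with its injections, which are followed by a sequence of \emph{forwarding ministeps}. A packet forwarded in a ministep leaves its buffer at once. It remains in transit, counting towards no load, and reaches the parent node at the end of the round. A link may carry at most $c$ packets per round. The algorithm that chooses what to forward sees the whole network, but not future injections.

\section{The Forward-If-Empty Algorithm}\label{sec:fie}

\subsection{Algorithm}

Call a non-sink node \emph{empty} if its load is $0$, \emph{low} if its load is between $1$ and $c$, and \emph{high} if its load exceeds $c$. (In~\cite{MP} these are the nodes of height $0$, $1$, and more than $1$.) Consider a directed path that ends at an empty node or at the sink, and whose interior nodes, if any, are low. Such a path is \emph{downhill} if its first node is high, and \emph{flat} if its first node is low.

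FIE performs $c$ forwarding ministeps per round. In each one it uses the current loads to select paths, one at a time, so that no two share a node other than the sink.
\begin{enumerate}
\item It selects downhill paths, beginning with those that end at the sink, until no more can be added.
\item It then selects maximal flat paths among the unused nodes, until no more can be added.
\item Every non-empty node on a selected path forwards one packet.
\end{enumerate}
Ties are broken arbitrarily. The last node of a path has nothing to forward, so packets move only along links of selected paths.

Loads do not depend on which of its packets a node forwards. We may therefore treat each buffer as a stack, with packets entering and leaving at the top. A packet keeps its position in the stack until it is forwarded.

\subsection{Analysis}\label{sec:analysis}

\begin{definition}
A packet is \emph{high} if it is in a buffer with at least $c$ packets beneath it.
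\end{definition}

A buffer holds at most $c$ packets that are not high, so it suffices to count the high ones. We first show that only the adversary can create them.

\begin{lemma}\label{lem:land}
A packet that has been forwarded is never high afterwards. Consequently, a high packet has been high, in the same buffer, ever since its injection.
\end{lemma}

\begin{proof}
Suppose that $m\ge1$ packets are sent to a non-sink node $v$ in some round. Since $v$ lies on at most one selected path per ministep, they are sent in $m$ different ministeps, and so $m\le c$. In each of these ministeps $v$ lies on a selected path and is not its first node. Thus $v$ holds at most $c$ packets, and forwards one unless it is empty. Nothing enters its buffer during the forwarding ministeps, so at most $c-m$ packets remain when the $m$ packets arrive. None of the arrivals is therefore high, and each keeps its position until it is forwarded again.
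\end{proof}

Next we show that the algorithm removes high packets whenever there are any.

\begin{lemma}\label{lem:drain}
If a branch $B$ contains a high packet at the start of a forwarding ministep, then some high packet of $B$ is forwarded in that ministep.
\end{lemma}

\begin{proof}
Start at a high node of $B$ that is nearest to the sink, and follow the links until first reaching an empty node or the sink. This path is downhill. Step~1 therefore selects either this path or a downhill path that meets it in $B$. In both cases the selected path starts in $B$, because no link enters $B$ from outside. Its first node is high and forwards its top packet, which is high.
\end{proof}

It remains to compare the two rates.

\begin{theorem}\label{thm:main}
Let FIE run on a tree with link capacity $c$ and all packets bound for the root, against a $(\rho,\sigma)$-bounded injection pattern with $\rho\le c$. Then at all times every load is at most $c+\rho+\sigma$, and hence at most $\sigma+2c$.
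\end{theorem}

\begin{proof}
Fix a branch $B$ and any moment of a round $t$. Let $k\ge0$ be least such that $B$ has no high packet at the start of round $t-k$, before that round's injections. Such a $k$ exists because the buffers are initially empty. By Lemma~\ref{lem:land}, every packet that is high in $B$ at some time in rounds $t-k,\ldots,t$ was injected into $B$ in those rounds. So there are at most $\rho(k+1)+\sigma$ such packets.

Each of the $k$ rounds $t-k,\ldots,t-1$ ends with a high packet in $B$. By Lemma~\ref{lem:land}, that packet was high in $B$ throughout the $c$ forwarding ministeps of the round. By Lemma~\ref{lem:drain}, each of these $ck$ ministeps forwards a high packet of $B$. These packets are never high again, so they are distinct and none is high at the chosen moment. The number of high packets in $B$ at that moment is thus at most
\[
\rho(k+1)+\sigma-ck\;\le\;\rho+\sigma ,
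\]
and each buffer of $B$ holds at most $c$ other packets.
\end{proof}

\subsection{Existential optimality}

As observed in~\cite{MP}, a lower rate can be exploited by using only part of each link. Applying Theorem~\ref{thm:main} with $\lceil\rho\rceil$ in place of $c$, and recalling that loads are integers, gives the following.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $0<\rho\le c$, and run FIE as if the capacity were $\lceil\rho\rceil$. Then no load exceeds $\lceil\rho\rceil+\lfloor\rho+\sigma\rfloor$. If $\rho$ is an integer, this is at most $\sigma+2\rho$.
\end{corollary}

The halving adversary of~\cite[Theorem~14]{MP} shows that this is optimal for integer parameters. We include the argument for completeness, with an added waiting phase that accommodates fractional rates.

\begin{theorem}\label{thm:lower}
Let $0<\rho\le c$ and $\sigma\ge\lceil\rho\rceil-\rho$. On a sufficiently long line with the sink at one end, every deterministic algorithm reaches a load of at least $\lceil\rho\rceil+\lfloor\rho+\sigma\rfloor$ on some $(\rho,\sigma)$-bounded injection pattern.
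\end{theorem}

\begin{proof}
Put $a=\lceil\rho\rceil$. Since $a-1<\rho$, there is an integer $w\ge0$ with $a+w(a-1)\le\rho(w+1)$. Inject $a-1$ packets in each of the first $a-1$ rounds, $a$ packets in round $a$, then $a-1$ packets in each of the next $w$ rounds, and $\lfloor\rho+\sigma\rfloor$ packets in one final round. Only round $a$ and the final round can exceed $\rho$, each by at most $\sigma$. An interval containing both also contains the $w$ rounds between them, which cancel the surplus of round $a$. So the pattern is $(\rho,\sigma)$-bounded.

Take a line with more than $a+w$ links. All packets of a round go to one target node, initially the node farthest from the sink. After each of the first $a+w$ rounds, the new target is the more loaded of the old target and its parent, neither of which is the sink. If the target starts a round with $x$ packets and $j$ are injected, then the next target starts with at least $\lceil(x+j)/2\rceil$. Each round $i\le a$ injects at least $i$ packets, so by induction the target holds at least $i$ packets after it. Since $\lceil(2a-1)/2\rceil=a$, the target still holds at least $a$ packets after each of the next $w$ rounds. The final injection gives the claimed load.
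\end{proof}

In particular, the expression $\sigma+2\rho$ in the abstract of~\cite{MP} does not extend to all fractional rates. For $\rho=1/3$ and $\sigma=1$, two slots are needed, whereas $\sigma+2\rho=5/3$. This does not affect their theorem, which is stated for the integer rate $c$.

\section{Conclusion}

The bound $\sigma+2c$ rests on two properties of FIE: forwarding creates no high packets, and each forwarding ministep removes one from every branch that has any. Together they make the high packets of a branch behave like a single queue served at rate at least $c$. The proof uses neither the preference for paths that end at the sink nor the way flat paths are chosen. The same buffer bound therefore holds if, in each ministep, the algorithm selects just one downhill path in each branch that contains a high node.

\end{document}
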